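# A Short Proof of Convergence for Learning Cancer Progression Models with Biological Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monotonic progression networks describe diseases in which genomic events accumulate in a constrained order. Korsunsky, Ramazzotti, Caravagna and Mishra introduced the Polaris score to learn these networks, and showed that it asymptotically recovers the exact graph when there are no transitive edges and temporal priority is faithful. Their argument rests on the consistency of the Bayesian Information Criterion and on the theory of Markov equivalence. We give a direct proof that needs neither. It consists of one likelihood bound, one count of sets, and one comparison between an edge and its reversal. The proof covers conjunctive, disjunctive and exclusive networks at once, allows every noise level including zero, and gives almost sure convergence.

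## 1. Introduction

Cross sectional cancer data record which events have occurred in a tumor, but not their order. Bayesian networks capture the dependencies among these events. However, graphs with differently directed edges can fit the data equally well, and the directions are what a progression model is meant to supply.

The Polaris score of Korsunsky et al. [10] breaks such ties by adding a monotonicity term to the Bayesian Information Criterion (BIC). Their main theorem states that, under two conditions on the generating network, maximizing this score eventually returns that network with every edge correctly directed.

In this paper, we prove their theorem from first principles. The main simplification comes from reading the number of parameters of a binary network as the number of certain sets of nodes, which we call cells. A graph that fits the distribution must have every cell of the true graph, and a graph with a competitive score cannot afford any others. This leaves only reversals of edges into nodes with one parent, and each reversal lowers the score. The only outside facts we use are the basic properties of entropy and the law of the iterated logarithm for coin tossing.

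Section 2 defines the models and the score, and Section 3 reviews the existing argument and the ideas we borrow. Section 4 states the theorem. Section 5 explains why the standing faithfulness assumption is needed, and Section 6 closes with a discussion. The complete proof is in the supplementary material after the references.

## 2. Model Descriptions and the Score

**2.1. Bayesian Networks.** Let $V$ be a finite set of $\{0,1\}$-valued variables with joint distribution $\mathcal P$, and abbreviate $\mathcal P(X=1)$ to $\mathcal P(X)$. For a directed acyclic graph (DAG) $G$ on $V$, let $Pa_G(X)$ be the set of parents of $X$. An edge $Y\to X$ is *transitive* if there is also a longer directed path from $Y$ to $X$.

We write $G^*$ for the generating graph, so $\mathcal P$ is the product of the conditional distributions $\mathcal P(X\mid Pa_{G^*}(X))$. As in [10, §2.1], the graph of a Bayesian network is taken to represent all conditional independencies of its distribution. This is the usual *faithfulness* assumption, which also underlies the appeal to BIC in [10, §2.3]. We need only the following special case.

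> **(F)** Let $Y,Z$ be distinct members of $\{X\}\cup Pa_{G^*}(X)$. Then $Y$ and $Z$ are dependent given any $W\subseteq V\setminus\{Y,Z\}$ such that $X\in W\cup\{Y,Z\}$.

In words, the ends of an edge are dependent given any set of other nodes, and two parents are dependent given any such set that contains their common child.

**2.2. Monotonic Progression Networks.** A *row* of a node is an assignment of values to its parents. For a node with at least one parent, a row is *positive* if

- all parents equal 1, in a conjunctive network (CMPN);
- at least one parent equals 1, in a disjunctive network (DMPN);
- exactly one parent equals 1, in an exclusive network (XMPN).

The other rows are *negative*. The three types agree on nodes with one parent, and a node without parents has no negative rows.

Let $\theta^+_X$ be the probability that $X=1$ given that its parents lie in some positive row.¹ Let $\theta^-_{Xi}$ be the probability that $X=1$ given the negative row $i$. The pair $(G^*,\mathcal P)$ is a *monotonic progression network* (MPN) [4, 10] with noise $\epsilon\ge0$ if, for every node with parents, $\theta_X^+$ is defined and

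$$\theta^-_{Xi}\le\epsilon<\theta^+_X \tag{1}$$

for every negative row $i$ of nonzero probability.

¹ The display in [10, §4.4] shows only the conditioning event. We read it as this conditional probability, in agreement with the conjunctive case and with [10, §2.2 and §4.5].

**2.3. The Polaris Score.** The data are the first $M$ terms of an i.i.d. sequence drawn from $\mathcal P$. A hat marks a quantity computed from the empirical distribution $\hat{\mathcal P}$. For a candidate DAG $G$, let $LL(G)$ be the maximized log likelihood and let $\dim(G)=\sum_X2^{|Pa_G(X)|}$. With the samples grouped by row, the score of [10, §4.3] is

$$score(G)=LL(G)-A(G)-\frac{\log M}{2}\dim(G),$$

where

$$A(G)=\sum_{X}\sum_{i}\hat{\mathcal P}\big(Pa_G(X)=i\big)\log\frac1{\alpha_{Xi}},\qquad \alpha_{Xi}=\frac{\hat\theta^+_X-\hat\theta^-_{Xi}}{\hat\theta^+_X+\hat\theta^-_{Xi}}.$$

Rows and estimates here refer to the parent sets of $G$, and $i$ ranges over the negative rows that occur in the data. If one of these $\alpha_{Xi}$ is nonpositive or undefined, we put $A(G)=\infty$; any other nonnegative value would serve equally well. Since $\alpha_{Xi}\le1$, we always have $A(G)\ge0$.

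## 3. Review of Existing Arguments

**3.1. The existing proof depends on the general theory of BIC.** The only earlier proof we know is in the supplement to [10]. It compares the growth rates of the three terms of the score in order to transfer the consistency of BIC to Polaris. It then uses temporal priority to select the true graph within its Markov equivalence class.

This route imports three theorems:

1. BIC asymptotically selects the true equivalence class [9].
2. Equivalence classes are characterized by skeletons and v-structures [16].
3. Equivalent graphs have equal BIC scores [1].

The first carries most of the difficulty. A standard proof of it combines the asymptotics of exponential families [5] with Chickering's theorem on transforming one DAG into another by edge additions and reversals [2]. Our proof uses none of these results and no lemma of [10].

**3.2. Several ingredients have appeared before.** Apart from singletons, our cells are the sets on which the *characteristic imset* of Hemmecke, Lindner and Studený [6] equals one. Hu and Evans [7] call them parametrizing sets. We claim no novelty for these sets or for their relation to parameter counts and model inclusion.

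Condition (F) is a form of the adjacency and orientation faithfulness of Ramsey et al. [13]. Testing such conditions along an ordering of the nodes is familiar from Raskutti and Uhler [14]. Slobodianik et al. [15] obtained strong consistency and an iterated logarithm law for Bayesian network scores.

Finally, Olde Loohuis et al. [12, Propositions 3 and 4] showed that, for two positively correlated events, $\alpha$ is larger in the direction from the more frequent event to the less frequent one. Lemma 3 is a version of their comparison that includes the row frequencies by which Polaris weights $\log\alpha$. Our contribution is to combine these ideas into a short proof that bypasses the general theory.

## 4. Convergence of the Score

**4.1. Each term of the score removes one kind of competitor.** A graph that cannot represent $\mathcal P$ loses an amount of order $M$ in likelihood. A graph that represents $\mathcal P$ but has an extra cell loses an amount of order $\log M$ through its dimension. The remaining graphs tie with $G^*$ exactly in both terms, so $A$ decides among them. Only this last comparison needs temporal priority.

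**Definition 1** (Faithful temporal priority [10])**.** *The temporal priority between a node $X$ and a parent $Y$ is* faithful *if $\mathcal P(Y)>\mathcal P(X)$.*

**Theorem 1** (Convergence of Polaris [10, Theorem 1])**.** *Let $(G^*,\mathcal P)$ be a CMPN, DMPN or XMPN as in Section 2. Suppose that $G^*$ has no transitive edges, and that temporal priority is faithful between each node with exactly one parent and that parent. Then, with probability one, $G^*$ is the unique maximizer of the score over all DAGs on $V$ for all sufficiently large $M$.*

The proof is given in full in the supplementary material.

**4.2. Filtering preserves convergence.** The Polaris algorithm discards parent sets with a negative estimated $\alpha$ before it optimizes the score. By (1) and the strong law of large numbers, all estimated $\alpha$ values of $G^*$ are eventually positive. So $G^*$ survives the filter, and Theorem 1 holds for the filtered search as well.

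## 5. An Example on the Role of Faithfulness

Condition (F) cannot be dropped from Theorem 1, even if its assertion about the ends of an edge is kept. Related examples for general networks appear in [11].

Take the diamond $X_1\to X_2\to X_4$, $X_1\to X_3\to X_4$, with $\mathcal P(X_1)=3/4$. Let each of $X_2,X_3$ equal 1 with probability $3/4$ if $X_1=1$, and with probability $1/2$ otherwise. Given $(X_2,X_3)$, let $X_4$ have the same conditional distribution as $X_1$. By Bayes' rule,

$$\mathcal P(X_4=1\mid X_2,X_3)=\tfrac37,\ \tfrac9{13},\ \tfrac{27}{31}\qquad\text{when } X_2+X_3=0,\ 1,\ 2.$$

Condition (1) holds for the conjunctive type with $\epsilon=0.7$, and for the disjunctive type with $\epsilon=0.5$. There are no transitive edges, and $\mathcal P(X_2)=\mathcal P(X_3)=11/16<\mathcal P(X_1)$.

The ends of each edge are dependent given any set of other nodes. To check this, note that $\mathcal P$ is unchanged by exchanging $X_1$ with $X_4$, or $X_2$ with $X_3$, so it suffices to consider $X_1\to X_2$. Marginal dependence holds by construction. Next, $\mathcal P(X_1=1\mid X_2,X_3,X_4)$ does not depend on $X_4$ and is strictly increasing in $X_2$, which handles the sets $\{X_3\}$ and $\{X_3,X_4\}$. Averaging over $X_3$ handles $\{X_4\}$, because by symmetry $X_2$ and $X_3$ are independent given $X_4$.

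That last independence violates (F). By the same symmetry, the reversed diamond generates the same distribution and has all the properties just listed. No method can therefore converge to the generating graph in both cases.

## 6. Discussion and Future Work

The proof shows where each hypothesis enters. Faithfulness forces a graph that fits to contain the true cells. Monotonicity keeps $A(G^*)$ bounded and makes a sole parent positively correlated with its child. Temporal priority then decides the direction of their edge.

The absence of transitive edges is used only to exclude triangles, so Theorem 1 holds whenever the skeleton of $G^*$ is triangle free. The argument requires no upper bound on $\epsilon$ and does not require $\mathcal P$ to be strictly positive.

Lemmas 1 and 2 remain valid when there are triangles. In that case, however, graphs with the same cells can differ at nodes with several parents. Determining when $A$ favors the true graph among them could explain the convergence on networks with transitive edges that was observed experimentally in [10].

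## References

[1] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *Uncertainty in Artificial Intelligence*, 1995.

[2] D. M. Chickering. Optimal structure identification with greedy search. *Journal of Machine Learning Research*, 3:507–554, 2002.

[3] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, second edition, 2006.

[4] H. S. Farahani and J. Lagergren. Learning oncogenetic networks by reducing to mixed integer linear programming. *PLoS ONE*, 8(6):e65773, 2013.

[5] D. Haughton. On the choice of a model to fit data from an exponential family. *Annals of Statistics*, 16(1):342–355, 1988.

[6] R. Hemmecke, S. Lindner, and M. Studený. Learning restricted Bayesian network structures. *arXiv:1011.6664*, 2010.

[7] Z. Hu and R. Evans. Faster algorithms for Markov equivalence. In *Uncertainty in Artificial Intelligence*, 2020.

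[8] A. Khintchine. Über einen Satz der Wahrscheinlichkeitsrechnung. *Fundamenta Mathematicae*, 6:9–20, 1924.

[9] D. Koller and N. Friedman. *Probabilistic Graphical Models: Principles and Techniques*. MIT Press, 2009.

[10] I. Korsunsky, D. Ramazzotti, G. Caravagna, and B. Mishra. Inference of cancer progression models with biological noise. *arXiv:1408.6032*, 2014 version.

[11] W. Lam. Causal razors. *arXiv:2302.10331*, 2023.

[12] L. Olde Loohuis, G. Caravagna, A. Graudenzi, D. Ramazzotti, G. Mauri, M. Antoniotti, and B. Mishra. Inferring tree causal models of cancer progression with probability raising. *arXiv:1311.6293*, 2013.

[13] J. Ramsey, P. Spirtes, and J. Zhang. Adjacency-faithfulness and conservative causal inference. In *Uncertainty in Artificial Intelligence*, 2006.

[14] G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7(1):e183, 2018.

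[15] N. Slobodianik, D. Zaporozhets, and N. Madras. Strong limit theorems for the Bayesian scoring criterion in Bayesian networks. *Journal of Machine Learning Research*, 10:1511–1526, 2009.

[16] T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Uncertainty in Artificial Intelligence*, 1990.

## Supplementary Material: Proof of Theorem 1

We write $H$ for entropy and $I(X;Y)=H(X)-H(X\mid Y)$ for mutual information, which is symmetric. We use the chain rule and the inequality $H(X\mid U)\ge H(X\mid U,W)$, in which equality holds exactly when $X$ and $W$ are independent given $U$ [3, Chapter 2].

By the law of the iterated logarithm for coin tossing [8], with probability one

$$\hat{\mathcal P}(x)-\mathcal P(x)=O\Big(\sqrt{(\log\log M)/M}\Big)\quad\text{for every }x\in\{0,1\}^V. \tag{2}$$

Fix a sample sequence that satisfies (2) and contains no outcome of probability zero. Call a DAG $G$ a *rival* if $score(G)\ge score(G^*)$ for infinitely many $M$. There are finitely many DAGs, so it suffices to show that $G^*$ is the only rival.

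For the DAG $G$ under discussion, fix a topological order and let $Pre(X)$ be the set of nodes before $X$.

**Lemma 1** (Rivals fit and are no larger)**.** *If $G$ is a rival, then $\dim(G)\le\dim(G^*)$. Moreover, under $\mathcal P$, the conditional distribution of each $X$ given $Pre(X)$ depends only on $Pa_G(X)$.*

*Proof.* Define

$$\Delta(G)=\sum_XH(X\mid Pa_G(X))-H(V).$$

The chain rule gives $H(V)=\sum_XH(X\mid Pre(X))$. Hence $\Delta(G)\ge0$, with equality exactly when the second assertion holds. The empirical version $\hat\Delta(G)$ is likewise nonnegative, and it tends to $\Delta(G)$ by continuity of entropy. The likelihood is maximized by the empirical conditional frequencies, so

$$LL(G)=-M\sum_X\hat H(X\mid Pa_G(X))=-M\hat H(V)-M\hat\Delta(G).$$

Since $\mathcal P$ factors over $G^*$, we have $LL(G^*)\ge M\sum_x\hat{\mathcal P}(x)\log\mathcal P(x)$, where sums over $x$ run over the support of $\mathcal P$. Using $\log t\le t-1$ and then (2),

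$$M\hat\Delta(G^*)\le M\sum_x\hat{\mathcal P}(x)\log\frac{\hat{\mathcal P}(x)}{\mathcal P(x)}\le M\sum_x\frac{(\hat{\mathcal P}(x)-\mathcal P(x))^2}{\mathcal P(x)}=O(\log\log M).$$

By (1), every $\alpha_{Xi}$ appearing in $A(G^*)$ has a positive limit, so $A(G^*)=O(1)$. As $A(G)\ge0$, a rival satisfies

$$M\hat\Delta(G)+\frac{\log M}2\big(\dim(G)-\dim(G^*)\big)\le M\hat\Delta(G^*)+A(G^*)=O(\log\log M)$$

for infinitely many $M$. Dividing by $\log M$ and letting $M$ grow gives $\dim(G)\le\dim(G^*)$. Dividing instead by $M$ gives $\Delta(G)=0$. □

A *cell* of a DAG is a set consisting of a node, called its *head*, and any subset of that node's parents. The head is unique because the graph is acyclic. Node $X$ heads $2^{|Pa_G(X)|}$ cells, so $G$ has exactly $\dim(G)$ cells.

**Lemma 2** (Rivals have the true cells)**.** *Every rival $G$ has the same cells as $G^*$.*

*Proof.* Let $S$ be a cell of $G^*$ with head $X$, and let $Z$ be the last member of $S$ in the order of $G$. Suppose that some other member $Y$ of $S$ is not in $Pa_G(Z)$. By Lemma 1, $Y$ and $Z$ are independent given $W=Pre(Z)\setminus\{Y\}$. This contradicts (F), since $X\in S\subseteq W\cup\{Y,Z\}$.

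Thus every cell of $G^*$ is a cell of $G$. Because $\dim(G)\le\dim(G^*)$, there are no others. □

If $Y$ is the only parent of $X$ in some graph, write $a(Y\to X)$ for the contribution of $X$ to $A$. It does not depend on the rest of the graph.

**Lemma 3** (Reversal has a cost)**.** *If $Pa_{G^*}(X)=\{Y\}$, then $a(X\to Y)>a(Y\to X)$ for all large $M$.*

*Proof.* Let $p=\hat{\mathcal P}(Y)$, $q=\hat{\mathcal P}(X)$ and $r=\hat{\mathcal P}(X=Y=1)$. The variable $Y$ is not constant by (F), so $X$ and $Y$ have positive covariance by (1). Together with temporal priority, this gives $r>pq$ and $0<q<p<1$ for all large $M$.

For the edge $Y\to X$, the negative row has frequency $1-p$, and the estimates are $\hat\theta^+=r/p$ and $\hat\theta^-=(q-r)/(1-p)$. Reversing the edge exchanges $p$ and $q$. Therefore

$$a(Y\to X)=f(p),\qquad a(X\to Y)=f(q),\qquad\text{where}\quad f(t)=(1-t)\,\log\frac{r+pq-2rt}{r-pq}.$$

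Both factors of $f$ are nonnegative at $t=p$, the second because $r\le q$. Both increase strictly as $t$ decreases from $p$ to $q$. Hence $f(q)>f(p)$. □

*Proof of Theorem 1.* Let $G$ be a rival. By Lemma 2, it has the same dimension as $G^*$. It also has the same skeleton, since the cells of size two are the adjacent pairs. This skeleton has no triangle, because an acyclic orientation of a triangle contains a transitive edge.

In a cell of size at least three, the head is therefore the only member adjacent to all the others, so it is the same in both graphs. Consequently, if a node has two or more parents in either graph, they are also its parents in the other. Applying this in both directions shows that its two parent sets are equal. Such nodes contribute equally to the two scores.

Every other node $X$ has at most one parent in each graph. It contributes $-M\hat H(X)$ to the log likelihood, plus $M\hat I(X;Y)$ if it has a parent $Y$. The edges entering these nodes are the same in both graphs up to direction, and $\hat I$ is symmetric. So $LL(G)=LL(G^*)$, and for all large $M$,

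$$score(G^*)-score(G)=\sum_{\substack{Y\to X\text{ in }G^*\\ X\to Y\text{ in }G}}\big(a(X\to Y)-a(Y\to X)\big).$$

In each term, $Y$ is the only parent of $X$ in $G^*$, so the term is eventually positive by Lemma 3. Since $G$ is a rival, the sum must be empty. Hence $G=G^*$. □
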